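# Erlang's Loss Formula Gives the Worst-Case Price of Heterogeneity in Federated Conformal Prediction with Many Equal-Sized Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed conformal score can be calibrated on heterogeneous clients at little cost. This leaves open how much heterogeneity enlarges prediction sets when the predictor is also learned from the clients' data. We determine the worst-case answer for many clients of equal size and weight.

Suppose a method trained on $m$ exchangeable points has coverage $1-\alpha$, and has expected set size at most $V$ on every sample consistent with a given hypothesis class. For $K$ partially exchangeable clients with $n$ points each and $m+1<nK$, we convert it into a method with the same finite-sample coverage and size at most $\rho V$ on consistent data. If $n$ is fixed, $K\to\infty$ and $m/K\to\theta\in(0,n)$, then $\rho\to1/(1-B)$, where $B$ is the blocking probability of an Erlang loss system with $n$ servers and carried load $\theta$.

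This constant is optimal for every $\alpha\in(0,1)$: on some tasks no algorithm does better, even with independent clients and unlimited communication. We also find the limiting worst-case coverage at every smaller size budget. Finally, in realizable learning with bounded loss and improper learners, heterogeneity multiplies the sample size for expected error $O(\varepsilon)$ by $\Theta(\varepsilon^{-1/n})$ in the worst case.

## 1. Introduction

A prediction set is useful when it is both reliable and small. A list of candidate diagnoses should contain the true condition with a stated probability, and it should be short enough to act on. Conformal prediction guarantees the first property for exchangeable data (Vovk et al., 2005). The second depends on what can be learned from those data.

Now let the data come from many clinics, each with a few patients from its own population. Lu et al. (2023) model this by *partial exchangeability* and identify two effects of heterogeneity: standard coverage guarantees no longer apply, and prediction sets grow. They repair coverage for a fixed score and study set size experimentally. Their results do not separate the growth caused by a particular training algorithm from the growth that every algorithm must suffer.

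This paper computes the unavoidable part in the worst case over tasks. The answer is the formula that Erlang (1917) derived for lost telephone calls. Each client acts as an exchange with $n$ lines, each training point occupies a line, and the test point is one more call.

Our contributions are the following.

1. **A finite-sample conversion.** Any predictor that is valid under exchangeability, including its training step, can be made valid under partial exchangeability. Its inclusion probabilities, averaged over subsamples, grow by at most an explicit factor. Client sizes $n_k$ and test weights $\lambda_k$ may be unequal, provided $0<(m+1)\lambda_k<n_k$ (Theorem 4.2).
2. **The exact trade-off between size and coverage.** For equal clients and $K\to\infty$, we prove matching upper and lower bounds, including the constant, for all size budgets up to the one that restores full coverage. The lower bound applies to all algorithms (Theorem 4.6).
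3. **A sharp law for realizable learning.** For equal clients and losses in $[0,1]$, the worst-case increase in sample size is of order $\varepsilon^{-1/n}$ (Theorem 4.8).

## 2. Preliminaries

### 2.1 Conformal Prediction

Data lie in $\mathcal Z=\mathcal X\times\mathcal Y$. We describe a randomized prediction set by its *inclusion function* $f:\mathcal Z\to[0,1]$, so that $y\in\mathcal C(x)$ with probability $f(x,y)$. A *predictor on $m$ points* is a measurable map from samples $S\in\mathcal Z^m$ to inclusion functions $f(\cdot\mid S)$.

**Coverage.** A predictor is *valid at level $\alpha$* if
$$
\mathbb E f(Z_{m+1}\mid Z_1,\dots,Z_m)\ge1-\alpha \tag{1}
$$
for every exchangeable sequence $Z_1,\dots,Z_{m+1}$. Full conformal prediction is an example. So is any training algorithm followed by split conformal calibration.

**Efficiency.** The size of $f$ is $\|f\|=\int f\,d\omega$ for a fixed measure $\omega$ on $\mathcal Z$. If $\omega$ is the product of a covariate distribution and counting measure, this is the expected number of predicted labels.

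Small sets require structure in the data. A *task* is a triple $(\mathcal Z,\omega,\mathcal H)$, where $\mathcal H$ is any family of subsets of $\mathcal Z$, such as the graphs of a class of classifiers. A sample is *admissible* if all its points lie in one member of $\mathcal H$. The choice $\mathcal H=\{\mathcal Z\}$ makes every sample admissible.

**Definition 2.1.** An *$(m,\alpha,V)$-predictor* is a predictor on $m\ge1$ points that is valid at level $\alpha$ and satisfies $\|f(\cdot\mid S)\|\le V$ for every admissible $S$.

Thus coverage is distribution-free, while the size guarantee may use the model.

### 2.2 Federated Learning

Client $k\in[K]$ holds $Z^k_1,\dots,Z^k_{n_k}$, and $N=\sum_k n_k$. The test point comes from client $k$ with probability $\lambda_k$. A federation is *balanced* if $n_k=n$ and $\lambda_k=1/K$ for all $k$. A *federated predictor* is any map from the $N$ points, with their client labels, to an inclusion function.

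Calibration of a fixed score is well understood. For $\lambda_k\propto n_k+1$, Lu et al. (2023) bound coverage between $1-\alpha$ and $1-\alpha+K/(N+K)$. For independent groups, Bhattacharyya and Barber (2024) show that a weighted empirical quantile loses at most $\max_k\lambda_k/n_k$ in coverage. Other work treats one-round calibration (Humbert et al., 2023), unseen groups (Lee et al., 2023), group-conditional coverage (Wen et al., 2026) and personalized coverage (Vejling et al., 2026).

For learning, uniform deviation bounds for VC classes extend to independent, non-identically distributed data (see Hanneke and Moran, 2026). Such arguments do not cover arbitrary tasks. Closest to our question, Garg et al. (2023) compare i.i.d. sampling with a few samples per source in distribution testing. They show that one sample per source does not permit sublinear uniformity testing, while two do. We know of no earlier sharp comparison for prediction sets.

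### 2.3 Erlang's Loss Formula

For $u>0$ and an integer $c\ge0$, let
$$
B_c(u)=\frac{u^c/c!}{\sum_{i=0}^c u^i/i!},\qquad L_c(u)=u\,(1-B_c(u)).
$$
A Poisson$(u)$ variable conditioned to be at most $c$ equals $c$ with probability $B_c(u)$ and has mean $L_c(u)$. In queueing terms, $u$ is the offered load, $L_c$ the carried load and $B_c$ the blocking probability.

The function $L_n$ increases continuously from $0$ to $n$. For $\theta\in(0,n)$, define $\mu$ and $\rho_\star$ by
$$
L_n(\mu)=\theta,\qquad \rho_\star=\frac{\mu}{\theta}=\frac1{1-B_n(\mu)}. \tag{2}
$$

## 3. Challenges of Learning under Partial Exchangeability

### 3.1 Pooling Can Destroy Coverage

Take a balanced federation whose clients have known disjoint supports. Once the test point is added, its client is the only one with $n+1$ points. Score each point by the number of points sharing its client. The full conformal $p$-value of the test point is then $(n+1)/(N+1)$, so coverage is zero whenever this is at most $\alpha$.

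### 3.2 Independent Sampling Exhausts Clients

With independent data, one could imitate an i.i.d. sample by drawing clients from $\lambda$ and taking a fresh point each time. Garg et al. (2023) note the Poisson version of this observation. For fixed $n$ and $m$ proportional to $K$, however, some client runs out with probability tending to one.

Our method conditions on the rare event that no client runs out. This destroys independence but preserves exchangeability. The cost is then governed by the probability that one further draw fits.

### 3.3 A Lower Bound Must Survive Candidate Labels

An algorithm may add each candidate test point to its data and check for consistency, as full conformal prediction does. A hard task must therefore remain hard when one client supplies $n+1$ points. It must also admit small valid sets for every admissible exchangeable sample, including samples with repeated points. Appendix B meets both requirements.

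## 4. Methods

We first give the conversion, then show that it is optimal, and then apply it to realizable learning.

### 4.1 Restoring Exchangeability

We use the partial exchangeability of Lu et al. (2023), stated for data points rather than scores.

**Assumption 4.1.** The joint law of $(Z_i^k)_{k\le K,\ i\le n_k+1}$ is invariant under separate permutations of each client's points. The test point is $Z_{\rm test}=Z^I_{n_I+1}$, where $I\sim\lambda$ is independent of this array.

Clients may be dependent and may have unrelated distributions.

A word $\mathbf k=(k_1,\dots,k_j)\in[K]^j$ *fits* if each client $k$ occurs $c_k(\mathbf k)\le n_k$ times. Given positive weights $w_k$, let $\pi_j$ be the law on fitting words of length $j$ with probabilities proportional to $\prod_l w_{k_l}$. The sample $S_{\mathbf k}$ is formed by reading the word and taking the next unused point of each named client.

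> **Algorithm 1: Capacity-conditioned conformal prediction**
>
> **Input:** client data, test weights $\lambda$, and a predictor $f$ on $m$ points.
>
> 1. Choose $w$ so that the last letter under $\pi_{m+1}$ has law $\lambda$. For a balanced federation, take $w$ constant.
> 2. For each client, average over the subsamples that leave it a spare point:
> $$f_k(z)=\mathbb E_{\mathbf k\sim\pi_m}\big[f(z\mid S_{\mathbf k})\,\big|\,c_k(\mathbf k)<n_k\big].$$
> 3. **Return** $F(z)=\max_k f_k(z)$.

**Theorem 4.2.** Suppose Assumption 4.1 holds, $0<(m+1)\lambda_k<n_k$ for all $k$, and $f$ is valid at level $\alpha$. Then the weights in Step 1 exist, and
$$
\mathbb EF(Z_{\rm test})\ge1-\alpha,\qquad
F(z)\le\rho\;\mathbb E_{\mathbf k\sim\pi_m}f(z\mid S_{\mathbf k})\quad\text{for all }z,
$$
where $\rho=1/\min_k\pi_m(c_k<n_k)$. In particular, if $f$ is an $(m,\alpha,V)$-predictor, then $\|F\|\le\rho V$ on admissible data.

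The proof is in Appendix A.1. In a balanced federation, $\rho$ is a ratio of birthday probabilities. Let $q_j$ be the probability that $j$ independent uniform letters fit, and put $r_j=q_{j+1}/q_j$ for $0\le j\le N$.

**Proposition 4.3.** For a balanced federation with $m+1<N$, we have $\rho=1/r_m$, and:

- **(a)** $\rho\le1+K/(N-m)$.
- **(b)** If $2m<N$, then $1-r_m\le\frac32(2em/N)^n$.
- **(c)** If $n$ is fixed, $K\to\infty$ and $m/K\to\theta\in(0,n)$, then $\rho\to\rho_\star$.

The proof is in Appendix A.3.

**Remark 4.4.** Step 2 can use $T$ independent words. Average over the $T_k$ words that leave client $k$ a spare point, and set $f_k\equiv1$ if $T_k=0$. Each retained word has the required conditional law, so the coverage guarantee is unchanged. When all $T_k$ are positive, the size on admissible data is at most $VT/\min_kT_k$.

### 4.2 The Exact Trade-off between Size and Coverage

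We now allow the federated predictor a size budget $\kappa V$ and ask what coverage can be guaranteed.

**Definition 4.5.** Fix $n$, $\theta\in(0,n)$ and $\alpha\in(0,1)$. For a balanced federation with $K$ clients and $m=\lfloor\theta K\rfloor$, let
$$
\Gamma_K(\kappa)=\inf_{\text{task},\,V}\ \sup_F\ \inf_{\mathbb P}\ \mathbb E_{\mathbb P}F(Z_{\rm test}).
$$
The first infimum is over tasks and values $V$ for which an $(m,\alpha,V)$-predictor exists. The supremum is over all federated predictors with $\|F\|\le\kappa V$ on admissible data. The last infimum is over laws satisfying Assumption 4.1.

**Theorem 4.6.** For every $n\ge1$, $\theta\in(0,n)$, $\alpha\in(0,1)$ and $0<\kappa\le\rho_\star$,
$$
\lim_{K\to\infty}\Gamma_K(\kappa)
=\kappa\max\Big\{1-B_n(u)-\frac{\alpha\theta}{u}\ :\ 0<u\le\mu,\ \ \kappa\,(1-B_n(u))\le1\Big\}. \tag{3}
$$
The impossibility part already holds for finite label spaces with counting measure, no covariates, and independent clients whose data are admissible.

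Achievability is proved in Appendix A.4, and impossibility in Appendix B.

**Corollary 4.7.** In the setting of Definition 4.5:

- **(a)** If $\kappa>\rho_\star$, then $\Gamma_K(\kappa)\ge1-\alpha$ for all large $K$. If $\kappa<\rho_\star$, then $\lim_K\Gamma_K(\kappa)<1-\alpha$.
- **(b)** With no increase in size, the limiting worst-case miscoverage is
$$\min_{0<u\le\mu}\{B_n(u)+\alpha\theta/u\}.$$

*Proof.* The first claim of (a) follows from Theorem 4.2 and Proposition 4.3(c). For the second, write the objective in (3), including its factor $\kappa$, as
$$\kappa(1-B_n(u))\,\big(1-\alpha\theta/L_n(u)\big).$$
On the feasible set, the first factor lies in $(0,1]$ and the second is at most $1-\alpha$. Equality in both forces $u=\mu$ and $\kappa=\rho_\star$. Part (b) is (3) with $\kappa=1$. ∎

The price of keeping full coverage is therefore $\rho_\star$, whatever the value of $\alpha$.

**Comparison with calibration alone.** For a fixed score, the coverage correction of Bhattacharyya and Barber (2024) is $1/N$ in a balanced federation. Once learning is included, the worst-case price stays bounded away from one as $K\to\infty$ with $n$ and $\theta$ fixed. Our lower bound covers every pipeline that trains on part of each client's data and calibrates on the rest.

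**Discussion of the benchmark.** The value $V$ is a guarantee over all admissible samples. It cannot be replaced by the size attained on a typical i.i.d. sample from the client mixture. Remark B.2 shows that the resulting ratio is unbounded.

### 4.3 Realizable Learning

A *learning problem* consists of an action set $\mathcal A$, a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$ and a hypothesis class $\mathcal A_0\subseteq\mathcal A$. A distribution is *realizable* if some member of $\mathcal A_0$ has zero loss almost surely. Learners may be randomized and may output any action. The problem is *$(m,\varepsilon)$-learnable* if some learner has expected loss at most $\varepsilon$ from $m$ i.i.d. points, for every realizable distribution.

**Theorem 4.8.** Consider balanced federations that satisfy Assumption 4.1 and have a realizable mixture distribution. Let $\varepsilon\in(0,1)$.

- **(a)** If $N\ge6m\varepsilon^{-1/n}$, every $(m,\varepsilon)$-learnable problem has a federated learner with expected test loss at most $5\varepsilon$.
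- **(b)** Let $\varepsilon<42^{-n}$ and $m=\lfloor42\,\varepsilon^{1/n}N\rfloor$. For all large $K$, there is an $(m,\varepsilon)$-learnable problem on which every federated learner has expected test loss greater than $5\varepsilon$ for some such federation.

The proof is in Appendix C. Thus order $\log(1/\varepsilon)$ points per client are necessary and sufficient for heterogeneity to cost only a constant factor on every realizable problem. This threshold does not grow with the number of clients or the complexity of the class.

## 5. Numerical Values

Table 1 evaluates (2). For $n=1$, the factor is $1/(1-m/N)$. For $n=2$ and $m/N=1/2$, it is $\sqrt2$.

**Table 1.** Limiting worst-case size factor $\rho_\star$, rounded.

| $m/N$ | $n=1$ | $n=2$ | $n=5$ | $n=10$ | $n=20$ |
|---|---|---|---|---|---|
| 0.5 | 2.00 | 1.41 | 1.10 | 1.02 | 1.002 |
| 0.8 | 5.00 | 2.94 | 1.71 | 1.31 | 1.12 |

For example, take many clients with ten points each and twice as much data as the exchangeable method uses. Its size guarantee can then be matched to within about two percent on every task.

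## 6. Conclusion and Future Work

For many clients of equal size and weight, Erlang's formula gives the exact worst-case cost of replacing exchangeability by partial exchangeability. Subsampling conditioned on client capacities attains this cost.

Several questions remain. Theorem 4.2 allows unequal clients, but we have not shown that it is optimal for them. Algorithm 1 has no communication or privacy guarantee. The hard tasks are constructed examples with very large label spaces, and it would be useful to know which structural conditions lower the price.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 4.2

**Lemma A.1.** Under Assumption 4.1, draw $(\mathbf k,k_{j+1})\sim\pi_{j+1}$ independently of the data. Then $(S_{\mathbf k},Z^{k_{j+1}}_{n_{k_{j+1}}+1})$ is exchangeable.

*Proof.* Fix a word of length $j+1$, and assign distinct indices to the occurrences of each client. By Assumption 4.1, the law of the resulting data vector depends only on the word, and not on the indices. Permuting the coordinates of this vector gives the law attached to the permuted word. Since $\pi_{j+1}$ is invariant under permutations of positions, the mixture is exchangeable. ∎

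*Existence of the weights.* The count vectors of fitting words of length $m+1$ are the integer points of
$$\Big\{c:0\le c_k\le n_k,\ \textstyle\sum_kc_k=m+1\Big\}.$$
This polytope has integer vertices, and $(m+1)\lambda$ lies in its relative interior. The laws $\pi_{m+1}$ form an exponential family with statistic $c$ and parameter $\log w$. The means of a finitely supported exponential family fill the relative interior of the convex hull of its support (Brown, 1986). Hence some $w$ gives $\mathbb Ec=(m+1)\lambda$. By symmetry, each letter then has law $\lambda$.

*Coverage.* Given that the last letter is $k$, the first $m$ letters have law $\pi_m(\,\cdot\mid c_k<n_k)$. Lemma A.1 and (1) therefore give
$$
\sum_k\lambda_k\,\mathbb Ef_k(Z^k_{n_k+1})\ge1-\alpha. \tag{4}
$$
The coverage claim follows because $F\ge f_k$ for every $k$.

*Size.* Since $f\ge0$,
$$
\mathbb E_{\mathbf k\sim\pi_m}f(z\mid S_{\mathbf k})\ge\pi_m(c_k<n_k)\,f_k(z)\quad\text{for all }k. \tag{5}
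$$
This is the pointwise bound. Subsamples of admissible data are admissible, so integration gives $\|F\|\le\rho V$. ∎

### A.2 Facts about Erlang's Formula

The definitions give, for $c\ge1$,
$$
\frac1{B_c}=1+\frac{c}{uB_{c-1}},\qquad
\frac{B_c}{B_{c-1}}=\frac{L_c}{c}=\frac{u}{c+uB_{c-1}}. \tag{6}
$$
As a truncated Poisson mean, $L_c(u)$ is strictly increasing in $u$ and nondecreasing in $c$. Since $B_0=1$, multiplying the ratios in (6) shows that $B_n$ increases strictly from $0$ to $1$, and that
$$
\Big(\frac u{n+u}\Big)^n\le B_n(u)\le\frac{L_n(u)^n}{n!}\le\Big(\frac{eL_n(u)}n\Big)^n. \tag{7}
$$
The truncated Poisson law has second factorial moment $L_nL_{n-1}\le L_n^2$. Its variance is therefore at most its mean.

Throughout, log-concave sequences have no internal zeros. If $Q$ has a log-concave law on the nonnegative integers, its hazard rate is nondecreasing. Hence, for integers $a,b\ge0$,
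$$
\mathbb P(Q\ge a+b)\le\mathbb P(Q\ge a)\,\mathbb P(Q\ge b). \tag{8}
$$

The next lemma restates the convexity of Erlang's formula in the service rate (Harel, 1990). We include a proof.

**Lemma A.2.** The function $D(u)=u^2B_n'(u)$ is continuous and nondecreasing on $[0,\infty)$, with $D(0)=0$ and $D(u)>0$ for $u>0$.

*Proof.* Write $B_n(1/x)=1/G(x)$, where $G(x)=\sum_{l=0}^n\frac{n!}{(n-l)!}x^l$. Let $Q$ have probabilities proportional to the terms of this sum. Its law is log-concave, so (8) gives
$$
\tfrac12\mathbb EQ(Q-1)=\sum_{a,b\ge1}\mathbb P(Q\ge a+b)\le(\mathbb EQ)^2.
$$
Consequently,
$$(1/G)''=\frac{2(\mathbb EQ)^2-\mathbb EQ(Q-1)}{x^2G}\ge0.$$
Since $D(u)=-(1/G)'(1/u)$, it is positive and nondecreasing for $u>0$. The remaining claims hold because $B_n$ is a rational function with no pole on $[0,\infty)$. ∎

### A.3 Proof of Proposition 4.3

The ratio $r_j$ is the probability that one more uniform letter fits, given that the first $j$ do. By symmetry, $r_j=\pi_j(c_k<n)$ for every $k$. Thus $\rho=1/r_m$.

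We use the theorem of Walkup (1976): if $(a_i)$ and $(b_i)$ are nonnegative log-concave sequences, so is their binomial convolution $\sum_i\binom ji a_ib_{j-i}$. The number $K^jq_j$ of fitting words is the $K$-fold binomial convolution of $\mathbf 1\{i\le n\}$. Hence $(q_j)$ is log-concave and $r_j$ is nonincreasing.

**(a)** Under $\pi_m$, the probability of $c_1=c$ is proportional to $\binom mc$ times the number of fitting words of length $m-c$ on the other clients, for $c\le n$. This is log-concave in $c$. Apply (8) to $Q=n-c_1$:
$$
\frac{N-m}{K}=\mathbb EQ\le\sum_{a\ge1}r_m^a.
$$
Rearranging proves (a).

For the other parts, draw $K$ independent Poisson$(u)$ counts, each conditioned to be at most $n$. Let $M$ be their sum. Given $M=j$, they have the law of the counts under $\pi_j$. Therefore $\mathbb Er_M=1-B_n(u)$, and monotonicity gives
$$
r_m\,\mathbb P(M\le m)\le1-B_n(u),\qquad(1-r_m)\,\mathbb P(M\ge m)\le B_n(u). \tag{9}
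$$

**(b)** Choose $u$ with $KL_n(u)=2m$. Then $\mathbb EM=2m$ and $\operatorname{Var}M\le2m$. Cantelli's inequality gives
$$\mathbb P(M<m)\le\frac{2m}{2m+(m+1)^2}\le\frac13.$$
Now combine the second inequality in (9) with (7).

**(c)** If $u<\mu$, then $\mathbb P(M\le m)\to1$. If $u>\mu$, then $\mathbb P(M\ge m)\to1$. Apply (9) and let $u\to\mu$ from each side. This gives $r_m\to1-B_n(\mu)$. ∎

### A.4 Achievability in Theorem 4.6

Let $f$ be an $(m,\alpha,V)$-predictor. Averaging over orderings of its input preserves both guarantees, so assume it is symmetric. For a symmetric predictor, validity is equivalent to
$$
\sum_{i=1}^{m+1}\big(1-f(z_i\mid T_{-i})\big)\le\alpha(m+1)\quad\text{for every }T=(z_1,\dots,z_{m+1}). \tag{10}
$$
To obtain (10), apply (1) to a random ordering of $T$. For the converse, take expectations.

*Using fewer points.* For $1\le j\le m$, define a predictor $f'$ on $j$ points by giving $f$ a total of $m-j+1$ copies of the first point and one copy of each other point. It has size at most $V$ on admissible samples.

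Let $Z_1,\dots,Z_{j+1}$ be exchangeable. Apply (10) to $m-j+1$ copies of $Z_1$ followed by $Z_2,\dots,Z_{j+1}$. Each of the last $j$ terms has expectation equal to the miscoverage of $f'$. That miscoverage is therefore at most $\alpha(m+1)/j$.

*Spending the budget.* Fix a feasible $u$ in (3), and let $j=\lfloor KL_n(u)\rfloor\le m$. For large $K$, we have $j\ge1$ and $j+1<N$. Define
$$
F(z)=\min\big\{1,\ \kappa\,\mathbb E_{\mathbf k\sim\pi_j}f'(z\mid S_{\mathbf k})\big\}.
$$
Its size on admissible data is at most $\kappa V$. By (5), $F\ge\min\{1,\kappa r_j\}f'_k$ for every $k$. Then (4), applied to $f'$, gives
$$
\mathbb EF(Z_{\rm test})\ge\min\{1,\kappa r_j\}\Big(1-\frac{\alpha(m+1)}j\Big).
$$
This bound does not depend on the task or the law. By Proposition 4.3(c), it converges to
$$
\kappa(1-B_n(u))\Big(1-\frac{\alpha\theta}{L_n(u)}\Big)=\kappa\Big(1-B_n(u)-\frac{\alpha\theta}u\Big).
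$$
Maximizing over $u$ shows that $\liminf_K\Gamma_K(\kappa)$ is at least the right side of (3). ∎

## Appendix B. Proof of the Lower Bound

For $y>0$, put
$$v(y)=\sup_{u>0}\{1-B_n(u)-y/u\}.$$
This function takes values in $[0,1]$. It is convex, and hence continuous.

**Lemma B.1.** Fix $n$, $\theta\in(0,n)$, $s\in(0,1]$ and $a\in(0,1)$, and let $m=\lfloor\theta K\rfloor$. For all large $K$, there is a finite task with counting measure and an $(m,a,V)$-predictor with the following property. For each fixed $\kappa>0$, every federated predictor of size at most $\kappa V$ on admissible data has coverage at most
$$
1-s+\kappa s\,v(\theta a/s)+o(1) \tag{11}
$$
on some balanced federation of independent clients with admissible data. The $o(1)$ term does not depend on the federated predictor.

The construction uses two levels of the secret-sharing scheme of Shamir (1979). Jafar et al. (2025) used secret sharing for a different lower bound in learning theory.

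### B.1 The Task

Let $K'=\lceil sK\rceil$, and let $J>\max\{m,K\}$ be a power of two. Let $\mathbb F$ be the field with $J^{K'J}$ elements. Fix a bijection that identifies each $\sigma\in\mathbb F$ with a table $\sigma:[K']\times[J]\to[J]$. Choose distinct nonzero $x_1,\dots,x_J\in\mathbb F$ and distinct nonzero $\xi_1,\dots,\xi_{K'}\in\mathbb F$.

The label space is
$$
\mathcal Z=\{z_0\}\cup\big([K']\times[J]\times\mathbb F\times[J]\big).
$$
Write $R=K'J^2|\mathbb F|$ for the number of points other than $z_0$. *Block $k$* consists of the $R/K'$ points with first coordinate $k$.

For parameters $\sigma,\tau,\gamma_{kd}\in\mathbb F$, define
$$
p_k(x)=\sigma+\tau\xi_k+\sum_{d=1}^n\gamma_{kd}x^d,
$$
$$
H=\{z_0\}\cup\{(k,j,p_k(x_j),\sigma(k,j)):k\in[K'],\,j\in[J]\}.
$$
Let $\mathcal H$ consist of all these sets.

A block is *crowded* in a sample if the sample contains at least $n+1$ distinct points of that block. In an admissible sample, a crowded block $k$ determines $p_k$ by interpolation. Two crowded blocks give two values of $\sigma+\tau\xi_k$, and so determine $\sigma$.

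### B.2 The Exchangeable Predictor

For $0\le c\le n$, define
$$
g_u(c)=\frac{B_n(u)}{B_c(u)}=\prod_{i=c+1}^n\frac{L_i(u)}i\in[0,1].
$$
This is nondecreasing in $u$. It extends continuously to $[0,\infty]$, with $g_0(c)=\mathbf 1\{c=n\}$ and $g_\infty\equiv1$. By (6), for $0<u<\infty$,
$$
g_u(c)=B_n(u)+\frac{c\,g_u(c-1)}u, \tag{12}
$$
where the last term is zero for $c=0$. This identity has the form of the Stein equation for the Poisson law (Chen, 1975).

Let $b=am-2n-3$, which is positive for large $K$. For a sample $S$, let $c_k(S)$ count the points of block $k$ that occur exactly once in $S$, except that $c_k(S)=0$ if the block is crowded. Thus $c_k(S)\le n$. Put
$$
\Lambda_u(S)=\sum_{k=1}^{K'}c_k(S)\,g_u(c_k(S)-1),\qquad
\hat u(S)=\max\{u\in[0,\infty]:\Lambda_u(S)\le b\}.
$$
Since $\Lambda_0=0$, continuity shows that $\hat u$ exists and is positive.

The predictor uses three rules.

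1. If $S$ is not admissible, output $\mathcal Z$.
2. If $S$ is admissible and has at least two crowded blocks, recover $\sigma$. Output $z_0$ and all $(k,j,t,y)$ with $y=\sigma(k,j)$.
3. Otherwise, output $z_0$, the points of $S$, and the whole crowded block if there is one. Include every other point of block $k$ with probability $1-g_{\hat u(S)}(c_k(S))$.

**Validity.** The predictor is symmetric, so it suffices to check (10) at level $a$. Fix any $T=(z_1,\dots,z_{m+1})$.

*Case 1: $T$ has at least two crowded blocks.* Choose a set $W$ of $2n+2$ indices witnessing this. For $i\notin W$, the sample $T_{-i}$ triggers Rule 1 or Rule 2. Whenever Rule 2 applies, it recovers the same table, because the points indexed by $W$ determine it.

Suppose two indices $i,i'\notin W$ were both missed. Then $T_{-i}$ is admissible and contains $z_{i'}$. So $z_{i'}$ equals $z_0$ or agrees with the table, and it is not missed. This contradiction shows that the sum in (10) is at most $2n+3\le am$.

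*Case 2: $T$ has at most one crowded block.* Let $W$ be a set of $n+1$ indices witnessing that block, or the empty set if there is none. For $i\notin W$, the samples $T_{-i}$ and $T$ have the same crowded blocks.

Such an index can be missed only if Rule 3 applies and $z_i$ occurs exactly once in $T$, in an uncrowded block $k$. In that case, deleting $z_i$ lowers $c_k$ by one and leaves the other counts unchanged. The miss probability is $g_{\hat u(T_{-i})}(c_k(T)-1)$. Also $\Lambda_u(T)\le\Lambda_u(T_{-i})+n$ for every $u$, because only one term changes and each term lies in $[0,n]$.

If there are any such indices, let $u^+$ be the largest of their values $\hat u(T_{-i})$. Block $k$ contains at most $c_k(T)$ of them. By monotonicity of $g_u$, their total miss probability is at most $\Lambda_{u^+}(T)\le b+n$. Including $W$, the sum in (10) is at most $b+2n+1\le am$.

**Size.** Rule 2 gives size $1+R/J$. Rule 3 gives size at most
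$$
1+m+\frac R{K'}+R\Big(1-\frac1{K'}\sum_kg_{\hat u}(c_k)\Big).
$$
If $\hat u=\infty$, the last term is zero. Otherwise $\Lambda_{\hat u}=b$, and (12) gives
$$
1-\frac1{K'}\sum_kg_{\hat u}(c_k)=1-B_n(\hat u)-\frac b{K'\hat u}\le v(b/K').
$$
Since $1+m\le R/J$, we have constructed an $(m,a,V)$-predictor with
$$
V=R\big(v(b/K')+1/K'+2/J\big)=R\big(v(\theta a/s)+o(1)\big). \tag{13}
$$

### B.3 No Federated Predictor Does Better

Draw $\sigma$, $\tau$ and all $\gamma_{kd}$ independently and uniformly. Given these parameters, client $k\le K'$ draws i.i.d. uniform points from the part of $H$ in block $k$. The other clients always produce $z_0$. For every parameter value, the clients are independent and the data are admissible.

Suppose the test client is $k\le K'$. Call the test point *fresh* if its coordinate $j$ does not occur in that client's training data. It fails to be fresh with probability at most $n/J$.

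Condition on $k$ and on the $j$-coordinates of all training and test points, with the test point fresh. These are independent of the parameters. At most $n+1$ distinct values of $j$ occur in block $k$, and at most $n$ in each other block. We make three observations.

- Given $\sigma$, the polynomial $p_k$ is uniform among those of degree at most $n$, because $\xi_k\ne0$. Its values at up to $n+1$ distinct points are independent and uniform.
- Given $\sigma$, $\tau$ and $p_k$, each other polynomial has $n$ independent uniform nonconstant coefficients. Its values at up to $n$ distinct nonzero points are independent and uniform, independently across blocks.
- Hence all these polynomial values are jointly independent of $\sigma$, whose table entries are themselves independent and uniform.

It follows that, given the training data, the last two coordinates of a fresh test point are uniform on $\mathbb F\times[J]$. For each $z\ne z_0$,
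$$
\mathbb P(Z_{\rm test}=z,\ \text{fresh}\mid\text{training data})\le\frac1{KJ^2|\mathbb F|}=\frac{K'}{KR}.
$$
Averaging over the parameters, every federated predictor therefore satisfies
$$
\mathbb EF(Z_{\rm test})\le1-\frac{K'}K+\frac nJ+\frac{K'}K\cdot\frac{\mathbb E\|F\|}R. \tag{14}
$$
Some parameter value has coverage no larger than this average. Substituting $\|F\|\le\kappa V$ and (13) proves Lemma B.1. ∎

**Remark B.2.** Take $s=1$. An i.i.d. sample of size $m$ from the client mixture has two crowded blocks with probability tending to one. The predictor then has size $1+R/J$. By (14), federated coverage $1-\alpha$ requires average size at least $(1-\alpha-n/J)R$. The ratio is unbounded as $J\to\infty$.

### B.4 Impossibility in Theorem 4.6

Let $u_\kappa=0$ if $\kappa\le1$. Otherwise, define $u_\kappa$ by $\kappa(1-B_n(u_\kappa))=1$. Since $\kappa\le\rho_\star$, we have $u_\kappa\le\mu$. The feasible set in (3) consists of the positive points of $[u_\kappa,\mu]$. Write
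$$\psi(u)=1-B_n(u)-\alpha\theta/u.$$
It suffices to find a feasible $u$ with $\limsup_K\Gamma_K(\kappa)\le\kappa\psi(u)$.

The derivative of $1-B_n(u)-y/u$ is $(y-D(u))/u^2$. By Lemma A.2,
$$
v(y)=1-B_n(u)-y/u\quad\text{whenever }D(u)=y>0. \tag{15}
$$

*Case 1: $D(u_\kappa)\le\alpha\theta\le D(\mu)$.* Choose a feasible $u$ with $D(u)=\alpha\theta$. Apply Lemma B.1 with $s=1$ and $a=\alpha$. By (15), the limit in (11) is $\kappa\psi(u)$.

*Case 2: $\alpha\theta<D(u_\kappa)$.* Here $u_\kappa>0$. Take $u=u_\kappa$, $a=\alpha$ and $s=\alpha\theta/D(u)\in(0,1)$. By (15) and $\kappa(1-B_n(u))=1$, the limit in (11) is
$$
1-s+\kappa s(1-B_n(u))-\frac{\kappa\alpha\theta}u=1-\frac{\kappa\alpha\theta}u=\kappa\psi(u).
$$

*Case 3: $\alpha\theta>D(\mu)$.* Take $s=1$ and $a=D(\mu)/\theta\in(0,\alpha)$. Multiply the inclusion function from Lemma B.1 by $t=(1-\alpha)/(1-a)$. This gives an $(m,\alpha,tV)$-predictor. Apply (11) with budget factor $\kappa t$. Since $\theta/\mu=1-B_n(\mu)$, the limit is
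$$
\kappa t\Big(1-B_n(\mu)-\frac{a\theta}\mu\Big)=\kappa(1-\alpha)(1-B_n(\mu))=\kappa\psi(\mu).
$$

Together with Appendix A.4, this proves Theorem 4.6. ∎

## Appendix C. Proof of Theorem 4.8

**(a)** We use the folklore reduction from i.i.d. to leave-one-out learning (see Asilis et al., 2024; Dughmi et al., 2024). Let $A$ be the i.i.d. learner. Given $m$ points, let $A'$ draw $m$ times from them with replacement and run $A$ on the draws.

Fix $m+1$ points on which some hypothesis has zero loss. Apply the guarantee of $A$ to their empirical distribution. The test index is absent from the training indices with probability $(1-1/(m+1))^m\ge1/e$. Conditional on this event, the expected loss equals the average leave-one-out loss of $A'$. Losses are nonnegative, so that average is at most $e\varepsilon$.

The federated learner draws $\mathbf k\sim\pi_m$ and returns $A'(S_{\mathbf k})$. The event $c_I(\mathbf k)<n$ has probability $r_m$. Conditional on it, $(\mathbf k,I)$ has law $\pi_{m+1}$, so the training and test points are exchangeable by Lemma A.1. Since the mixture is realizable, one hypothesis has zero loss on all of them almost surely. By Proposition 4.3(b), the expected test loss is at most
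$$
e\varepsilon+(1-r_m)\le e\varepsilon+\tfrac32(2em/N)^n\le(e+\tfrac32)\varepsilon\le5\varepsilon.
$$

**(b)** Put $p=42\varepsilon^{1/n}<1$ and $\theta=pn$, so that $m=\lfloor\theta K\rfloor$. Take the task of Lemma B.1 with $s=1$ and $a=\varepsilon$.

Let the actions be the inclusion functions of size at most $V$, with loss $1-f(z)$. Let the hypotheses be the indicators of the sets in $\mathcal H$. These are actions, because $|H|=K'J+1\le2R/J\le V$. Samples from a realizable distribution are admissible, so the predictor of Appendix B.2 shows that the problem is $(m,\varepsilon)$-learnable.

Averaging a federated learner over its randomness gives a federated predictor of size at most $V$. By Lemma B.1, its worst-case expected loss is at least
$$
\inf_{u>0}\{B_n(u)+\theta\varepsilon/u\}-o(1).
$$
If $u\le\theta/6$, the second term is at least $6\varepsilon$. If $u\ge\theta/6$, then (7) gives $B_n(u)\ge(p/7)^n=6^n\varepsilon\ge6\varepsilon$. The loss therefore exceeds $5\varepsilon$ for all large $K$. ∎
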